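\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{hyp}{Hypothesis}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Approximation Exponents for Attribute-Constrained Dense Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attribute constraints make a dense subgraph representative of several kinds of vertices or relationships. We study what they cost in worst-case approximability. For the Vertex-Attribute-Constrained Densest $k$-Subgraph problem (VAC-D$k$S), with nonnegative weights and any number of groups, we give a polynomial-time bicriteria algorithm. It attains the full optimal weight after the size and every quota are multiplied by one factor $t=O(n^{0.1718})$. Under the Dense versus Random hypothesis, the exponent is known to be at least $3-2\sqrt2=0.17157\ldots$ even without attributes. Under that hypothesis, arbitrarily many quotas therefore raise the exponent by less than $0.0003$. For the densest subgraph problem with lower bounds on the number of edges of each of $\pi$ colors, the same method gives an $O(\pi n^{1/6+\eps})$-approximation on all simple unweighted graphs. We prove that the exponent $1/6$ is optimal under the same hypothesis, already for two colors.
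\end{abstract}

\section{Introduction}

Dense subgraph mining looks for a set of vertices with many edges among them. Without constraints, the ratio of edges to vertices can be maximized exactly \cite{goldberg}. With a prescribed size, one obtains the Densest $k$-Subgraph problem (D$k$S), for which there are two standard guarantees. One can keep the size and lose a factor $n^{1/4+\eps}$ in the number of edges \cite{bccfv}. Or one can keep the number of edges and increase the size by a factor $n^{3-2\sqrt2+\eps}$ \cite{cdk}. The second task is called Smallest $m$-Edge Subgraph (S$m$ES).

Lu, Sidiropoulos and Konar \cite{lsk} introduced VAC-D$k$S, in which the vertices form $r$ groups and each group has a quota. They observed that it is at least as hard to approximate as D$k$S. They also showed that the quotas do not increase the diagonal loading needed for a tight relaxation, or the cost of a Frank--Wolfe iteration. Their results give no approximation guarantee, and so leave open how much harder the quotas make the problem.

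The difficulty is greatest when there are many groups and the quotas use all $k$ places. Every lower bound is then also an upper bound. Algorithms for D$k$S take large parts of neighborhoods, and a neighborhood may put most of its vertices in a few small-quota groups. We show that this obstacle can be almost entirely removed for the second kind of guarantee.

\subsection{Related Work: Approximation under Attribute Constraints}

Vertex attributes were added to the ratio objective in \cite{anagnostopoulos,miyauchi}. Lower bounds on group counts are mild for that objective, since they admit a $2$-approximation \cite{chakaravarthy}. These formulations do not prescribe the size of the solution.

VAC-D$k$S with one place per group contains Max-Rep, that is, binary constraint satisfaction over large alphabets. Charikar, Hajiaghayi and Karloff \cite{chk} obtained ratio $\tilde O(n^{1/3})$ for Max-Rep and for its covering version Min-Rep. Chlamt\'a\v c et al.\ \cite{cmmv} reached the D$k$S exponent $1/4$ for semi-random instances. Our guarantee is of a different type: it holds in the worst case, but enlarges the quotas and counts all induced edges.

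The closest result is the S$m$ES algorithm of Chlamt\'a\v c, Dinitz and Krauthgamer \cite{cdk}. Their faithful rounding bounds the total size and the selection probability of each vertex. This controls each group in expectation, whereas we need all groups to be controlled in the same solution.

Oettershagen, Wang and Gionis \cite{owg} introduced the densest subgraph problem with edge-color demands. They proved NP-completeness and gave a constant-factor approximation for everywhere sparse graphs. This assumption is singled out as restrictive in \cite{lsk}. We treat general graphs.

Our algorithm uses the enumeration of neighborhood intersections from the log-density framework \cite{bccfv,cdk}, together with standard degree bucketing. Passing to a subgraph that maximizes a density potential goes back at least to Erd\H os and Simonovits \cite{es}. Our analysis uses a nested sequence of such subgraphs with a slowly changing potential, in the spirit of a Harder--Narasimhan filtration \cite{hn}.

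\subsection{Our Contributions}

\begin{itemize}
\item For VAC-D$k$S we attain the optimal weight with size and quotas multiplied by $O(n^{0.1718})$, independently of the number of groups (Theorem~\ref{thm:vertex}). The conditional lower bound on the exponent is $0.17157\ldots$. We do not close this remaining gap.
\item For $\pi$ edge-color demands on simple unweighted graphs we obtain ratio $O(\pi n^{1/6+\eps})$ (Theorem~\ref{thm:edge}). Any number of vertex lower bounds may be imposed as well.
\item Under the Dense versus Random hypothesis we prove a matching lower bound for two colors (Theorem~\ref{thm:hard}). This determines the exponent for $2\le\pi\le n^{o(1)}$.
\end{itemize}

The algorithms are deterministic. Their running times are polynomials of very large degree, so these are results about approximability and not practical methods.

\subsection{Notation}

Graphs are simple and undirected, with $n$ vertices and $m$ edges. We write $N(v)$ for the neighborhood of $v$, and $e(S)$ and $w(S)$ for the number and weight of the edges induced by $S$. The number of edges between disjoint sets $S,T$ is $e(S,T)$. Put $\lambda=2+\log_2 n$. The sides of a bipartite graph are indexed by $\sigma\in\{1,2\}$, and $\bar\sigma=3-\sigma$. For an edge set $F$, $V_\sigma(F)$ is its set of endpoints on side $\sigma$. A \emph{dyadic class} is an interval $(2^{j-1},2^j]$ with $j\in\mathbb Z$.

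\section{Problem Statement}

The vertex set is partitioned into groups $\C_1,\dots,\C_r$, with integer quotas $0\le k_i\le|\C_i|$.

\begin{defi}[VAC-D$k$S \cite{lsk}]
Given nonnegative rational edge weights and an integer $k$ with $\sum_i k_i\le k\le n$, maximize $w(S)$ subject to $|S|=k$ and $|S\cap\C_i|\ge k_i$ for all $i$. The optimum is denoted by $\OPT$.
\end{defi}

\begin{defi}[Edge-attribute-constrained densest subgraph, EAC-DSG]
Each edge of an unweighted graph carries a subset of $\pi\ge1$ colors, and color $j$ has a demand $q_j$. Maximize $e(S)/|S|$ over nonempty sets $S$ that induce at least $q_j$ edges of each color $j$ and satisfy $|S\cap\C_i|\ge k_i$ for all $i$.
\end{defi}

With all $k_i=0$, EAC-DSG is Definition~1 of \cite{owg}. We assume that the whole graph meets the demands, since otherwise there is no feasible set.

The lower bounds use the following assumption. The algorithms do not need it.

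\begin{hyp}[Dense versus Random {\cite[Hypothesis 2.3]{cdk}}]\label{hyp}
Let $0<\alpha<1$, let $\zeta>0$ be sufficiently small, and let $k\le\sqrt n$. No polynomial-time algorithm distinguishes, with high probability, the random graph $G(n,n^{\alpha-1})$ from an adversarially chosen graph containing a $k$-vertex subgraph of average degree at least $k^{\alpha-\zeta}$.
\end{hyp}

\section{Main Theoretical Results}

\subsection{Upper Bounds}

\begin{thm}\label{thm:vertex}
There is a deterministic polynomial-time algorithm that, for every instance of VAC-D$k$S, returns an integer $1\le t=O(n^{0.1718})$ and a set $S$ with
\[
w(S)\ge\OPT,\qquad |S|=\min\{tk,n\},\qquad |S\cap\C_i|\ge\min\{tk_i,|\C_i|\}\quad\text{for all }i.
\]
\end{thm}

In particular, if $\sum_i k_i=k$ and $tk_i\le|\C_i|$ for all $i$, then $S$ has exactly the prescribed group proportions.

\begin{thm}\label{thm:edge}
For every fixed $\eps>0$, EAC-DSG has a deterministic polynomial-time $O(\pi n^{1/6+\eps})$-approximation.
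\end{thm}

The proofs are in Appendices~\ref{app:vertex} and~\ref{app:edge}.

\subsection{Lower Bounds}

\begin{thm}\label{thm:hard}
Assume Hypothesis~\ref{hyp} and fix $\eps>0$.
\begin{enumerate}
\item[(i)] No polynomial-time algorithm achieves the conclusion of Theorem~\ref{thm:vertex} with $t=O(n^{3-2\sqrt2-\eps})$, even for one group and unit weights.
\item[(ii)] EAC-DSG has no polynomial-time $O(n^{1/6-\eps})$-approximation, even with two colors, one color per edge, and no vertex quotas.
\end{enumerate}
\end{thm}

Part (i) is the S$m$ES lower bound of \cite{cdk}, restated for comparison. Both parts are proved in Appendix~\ref{app:hard}.

\section{Algorithms}

Both upper bounds repeatedly find a piece that contributes many edges for the quota it uses.

\subsection{The Local Step}

The input is a bipartite graph with sides $V_1,V_2$ of at most $n$ vertices each, numbers $d_1,d_2\ge1$, and a positive integer $t$. Each side is partitioned into groups, and each group $\C$ has an integer capacity $1\le u(\C)\le n$. A set is \emph{$t$-bounded} if it contains at most $t\,u(\C)$ vertices of every group $\C$.

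A \emph{witness} is a nonempty edge set $H$ such that, on each side $\sigma$, the set $V_\sigma(H)$ is $1$-bounded, all $H$-degrees are at most $d_\sigma$, and
\begin{equation}\label{eq:witness}
d_\sigma|V_\sigma(H)|\le4\lambda^2|H|.
\end{equation}
The algorithm is not given a witness. It seeks a \emph{good pair}, meaning nonempty $t$-bounded sets $X_\sigma\subseteq V_\sigma$ with
\[
e(X_1,X_2)\ge d_\sigma|X_\sigma|/t\qquad(\sigma=1,2).
\]

\noindent{\bf Lists:} The sets $V_1,V_2$ are \emph{lists}. An \emph{instruction} forms a new list from earlier ones in one of two ways.
\begin{itemize}
\item Choose a list $S$ and a vertex $z$, and form $S\cap N(z)$.
\item Choose lists $S,T$ on opposite sides and two dyadic classes. Keep those $v\in S$ for which $|N(v)\cap T|$ lies in the first class and the \emph{load} $|S\cap\C|/u(\C)$ of the group $\C\ni v$ lies in the second.
\end{itemize}

\noindent{\bf Algorithm:} For a constant $D$, try the following candidates and return a good pair if one occurs.
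\begin{enumerate}
\item For each vertex $z$, take $\{z\}$ and a largest $1$-bounded subset of $N(z)$.
\item For all nonempty lists $S_1\subseteq V_1$, $S_2\subseteq V_2$ obtainable with at most $D$ instructions, let $p_\sigma\le1$ be the largest number with $p_\sigma|S_\sigma\cap\C|\le t\,u(\C)$ for all $\C$. Compute $t$-bounded sets $X_\sigma\subseteq S_\sigma$ with
\begin{equation}\label{eq:round}
|X_\sigma|\le2p_\sigma|S_\sigma|,\qquad e(X_1,X_2)\ge p_1p_2\,e(S_1,S_2).
\end{equation}
\end{enumerate}
To obtain \eqref{eq:round}, note that $p_\sigma|S_\sigma|\ge1$. The constant vector $p_\sigma$ belongs to the polytope of vectors in $[0,1]^{S_\sigma}$ with group sums at most $t\,u(\C)$ and total sum at most $\lceil p_\sigma|S_\sigma|\rceil$. This is a laminar matroid polytope, so the greedy algorithm maximizes any linear function over it at an integral point. Maximize the bilinear edge count first over side~1 and then over side~2.

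\smallskip
\noindent{\bf Complexity Analysis:} There are $n^{O(D)}$ candidates, and each takes polynomial time.

\begin{prop}\label{prop:local}
In each of the following cases there is a constant $D$ such that, for all sufficiently large $n$, the local step finds a good pair whenever a witness $H$ exists:
\begin{enumerate}
\item[(i)] $t\ge n^{0.17179}$;
\item[(ii)] $t\ge n^{1/6+2\eps}$ and $m\le n^{2/3+\eps}|H|$, for a fixed $\eps\in(0,1/100)$.
\end{enumerate}
\end{prop}

This is the main technical result, and is proved in Appendix~\ref{app:local}. The proof follows a nested sequence of list pairs. At each stage it discards witness edges if this removes sufficiently many other edges, and the required exchange rate is gradually lowered. A high rate forces large degrees in the original graph. A low rate, combined with the failure of rounding, forces the witness to have many vertices. Together these bounds require more than $n$ vertices.

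\subsection{Accumulating the Pieces}

\begin{lem}\label{lem:acc}
Consider an unweighted graph with at most $n$ vertices, partitioned into groups with capacities as above. Suppose that some $1$-bounded set induces $W\ge1$ edges. Assume either $t\ge n^{0.17179}$, or $t\ge n^{1/6+2\eps}$ and $m\le n^{2/3}W$ for a fixed $\eps\in(0,1/100)$. Then a $4t$-bounded set inducing at least $W/(6\lambda^2)$ edges can be found in polynomial time.
\end{lem}

The proof is in Appendix~\ref{app:acc}.

\section{Conclusion}

Under Hypothesis~\ref{hyp}, the best exponent for enlarging the quotas in VAC-D$k$S lies between $0.17157$ and $0.1718$, however many groups there are. Under the same hypothesis, EAC-DSG with a fixed number $\pi\ge2$ of colors has approximation exponent exactly $1/6$.

We have not shown that the first exponent equals $3-2\sqrt2$, or that the factor $\pi$ in Theorem~\ref{thm:edge} can be removed. We also do not settle whether VAC-D$k$S has an $n^{1/4+\eps}$-approximation with unchanged quotas, which would give that ratio for Max-Rep.

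\begin{thebibliography}{99}\small
\bibitem{anagnostopoulos} A. Anagnostopoulos, L. Becchetti, A. Fazzone, C. Menghini and C. Schwiegelshohn. Spectral relaxations and fair densest subgraphs. CIKM, 2020.
\bibitem{ac} R. Andersen and K. Chellapilla. Finding dense subgraphs with size bounds. WAW, 2009.
\bibitem{bccfv} A. Bhaskara, M. Charikar, E. Chlamt\'a\v c, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC, 2010.
\bibitem{chakaravarthy} V. Chakaravarthy, N. Modani, S. Natarajan, S. Roy and Y. Sabharwal. Density functions subject to a co-matroid constraint. arXiv:1207.5215, 2012.
\bibitem{chk} M. Charikar, M. Hajiaghayi and H. Karloff. Improved approximation algorithms for label cover problems. \emph{Algorithmica} 61, 2011.
\bibitem{cdk} E. Chlamt\'a\v c, M. Dinitz and R. Krauthgamer. Everywhere-sparse spanners via dense subgraphs. FOCS, 2012. arXiv:1205.0144.
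\bibitem{cmmv} E. Chlamt\'a\v c, P. Manurangsi, D. Moshkovitz and A. Vijayaraghavan. Approximation algorithms for label cover and the log-density threshold. SODA, 2017.
\bibitem{es} P. Erd\H os and M. Simonovits. Some extremal problems in graph theory. In \emph{Combinatorial Theory and its Applications I}, 1970.
\bibitem{goldberg} A. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
\bibitem{hn} G. Harder and M. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. \emph{Math. Ann.} 212, 1975.
\bibitem{lsk} Q. Lu, N. Sidiropoulos and A. Konar. The vertex-attribute-constrained densest $k$-subgraph problem. arXiv:2508.06655, 2025.
\bibitem{miyauchi} A. Miyauchi, T. Chen, K. Sotiropoulos and C. Tsourakakis. Densest diverse subgraphs: how to plan a successful cocktail party with diversity. KDD, 2023.
\bibitem{owg} L. Oettershagen, H. Wang and A. Gionis. Finding densest subgraphs with edge-color constraints. WWW, 2024. arXiv:2402.09124.
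\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:local}}\label{app:local}

Put $\tau=0.17178$ in case (i), and $\tau=1/6+\eps$ in case (ii). Choose a small constant $\gamma>0$, so that in particular $t\ge n^{\tau+\gamma}$. Then choose $\eta>0$ sufficiently small in terms of $\gamma$, and finally let $n$ be large. The constant $D$ is specified in Section~\ref{sec:chain}.

Constants in $O(\gamma)$ are absolute. The relations $\lesssim$, $\gtrsim$ and $\approx$ allow an additive error $K\eta$, where $K$ depends only on $\gamma$. We take $\eta$ so small that all these errors together are below $\gamma/2$.

Suppose throughout that a witness $H$ exists and the algorithm fails. Write $\delta_\sigma=\log_n d_\sigma$. Then
\begin{equation}\label{eq:delta}
\delta_1,\delta_2\ge\tau.
\end{equation}
Indeed, by \eqref{eq:witness} some $z\in V_{\bar\sigma}(H)$ has $H$-degree at least $d_{\bar\sigma}/(4\lambda^2)\ge d_{\bar\sigma}/t$. If $d_\sigma\le t$, the star candidate at $z$ is good.

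\subsection{Cells}

A \emph{cell} $Z=(S_1,S_2,F)$ consists of two lists and a nonempty set $F\subseteq H$ of edges between them. A \emph{subcell} has all three sets contained in those of $Z$. It is \emph{within $j$ instructions} of $Z$ if its lists can be formed from $S_1,S_2$ with at most $j$ instructions. Define
\[
s_\sigma=\log_n|S_\sigma|,\quad g=\log_n e(S_1,S_2),\quad h_\sigma=\log_n|V_\sigma(F)|,\quad f=\log_n|F|,
\]
and
\begin{align*}
\ell_\sigma&=\delta_\sigma-(f-h_\sigma), & a_\sigma&=(g-s_\sigma)-(f-h_\sigma),\\
c&=h_1+h_2-f, & \iota&=(s_1+s_2-g)-c.
\end{align*}
On this logarithmic scale, $\ell_\sigma\ge0$ is the loss in witness degree, and $a_\sigma$ is the excess of graph degree over witness degree. The edge density of $F$ is $n^{-c}$, where $0\le c\le1$. The edge density between the lists is $n^{-c-\iota}$. The definitions give
\begin{equation}\label{eq:id}
h_{\bar\sigma}=c+\delta_\sigma-\ell_\sigma,\qquad
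s_{\bar\sigma}-h_{\bar\sigma}=\iota+a_\sigma,\qquad
g-f=\iota+a_1+a_2.
\end{equation}

A cell is \emph{clean} if the following hold on both sides.
\begin{enumerate}
\item[(C1)] Every vertex of $V_\sigma(F)$ has $F$-degree between $n^{f-h_\sigma-\eta}$ and $n^{f-h_\sigma+\eta}$.
\item[(C2)] Every vertex of $S_\sigma$ has at most $n^{g-s_\sigma+\eta}$ neighbors in $S_{\bar\sigma}$.
\item[(C3)] Every group has load at most $n^{s_\sigma-h_\sigma+\eta}$ in $S_\sigma$.
\end{enumerate}
In a clean cell, (C2) gives $a_\sigma\ge-\eta$. By (C1), each of its subcells has $\ell'_\sigma\ge\ell_\sigma-\eta$.

\begin{lem}\label{lem:clean}
Put $D_*=2\lceil8/\eta\rceil+2$. Every cell has a clean subcell within $D_*$ instructions that retains a $\lambda^{-O(1/\eta)}$ fraction of $F$.
\end{lem}

\begin{proof}
In one round, classify the vertices of both lists by dyadic degree and dyadic load. Keep the pair of classes containing the most edges of $F$. This uses two instructions and loses a factor $O(\lambda^4)$ in $|F|$. Stop after the first round in which $g+s_1+s_2$ drops by at most $\eta/2$. Since this sum lies in $[0,4]$, there are at most $8/\eta+1$ rounds.

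Let the last round turn $(S_1,S_2,F)$ into $(S_1',S_2',F')$. Every degree on side $\sigma$ is now at most
\[
2e(S_1,S_2)/|S'_\sigma|\le2n^{\eta/2}e(S'_1,S'_2)/|S'_\sigma|,
\]
which gives (C2). The groups meeting $S'_\sigma$ had loads in some interval $(q,2q]$ in $S_\sigma$. Their total capacity is at least $|V_\sigma(F')|$, because $V_\sigma(H)$ is $1$-bounded. Thus
\[
q|V_\sigma(F')|\le|S_\sigma|\le n^{\eta/2}|S'_\sigma|.
\]
This gives (C3), which remains true when $F'$ is replaced by a nonempty subset.

For (C1), classify vertices by their dyadic $F'$-degree. Let $F''$ be the largest edge set between two classes, and let $d''_\sigma$ be the upper endpoints of these classes. Then
\begin{equation}\label{eq:bucket}
|F''|\ge|F'|/\lambda^2,\qquad d''_\sigma|V_\sigma(F'')|\le2|F'|\le2\lambda^2|F''|.
\end{equation}
Repeatedly delete the edges at a vertex whose positive degree is below $d''_\sigma/(8\lambda^2)$. At most half of $F''$ is deleted. The remaining degrees on each side are within a factor $8\lambda^2\le n^\eta$ of each other.
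\end{proof}

\begin{lem}\label{lem:fail}
Let a clean cell have lists that the algorithm examines, and suppose $\max\{\ell_1,\ell_2\}\le\tau+\gamma/2$. Then
\[
\iota\ge2\tau-\ell_1-\ell_2\qquad\text{and}\qquad\iota\ge\tau.
\]
\end{lem}

\begin{proof}
By (C3), $p_\sigma\ge\min\{1,tn^{h_\sigma-s_\sigma-\eta}\}$. Using \eqref{eq:round}, \eqref{eq:id} and $a_\sigma\ge-\eta$, we get
\[
\frac{e(X_1,X_2)}{|X_\sigma|}\ge\frac12p_{\bar\sigma}n^{g-s_\sigma}
\ge\frac{d_\sigma}{2}\,n^{-\ell_\sigma-\eta}\min\{1,tn^{-\iota}\}.
\]
If $\iota+\max\{\ell_1,\ell_2\}\le2\tau+\gamma/2$, this is at least $d_\sigma/t$ on both sides, and the pair is good. Hence $\iota>2\tau+\gamma/2-\max\{\ell_1,\ell_2\}$, which implies both claims.
\end{proof}

For a clean cell $Z$, define a subcell $Z^+$ as follows. Choose $z\in V_2(F)$ and replace $S_1$ by $S_1\cap N(z)$. Keep all edges of $F$ incident with the $F$-neighbors of $z$, and apply Lemma~\ref{lem:clean}. This is the ``hair'' operation of \cite{bccfv}, followed by cleaning.

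\begin{lem}\label{lem:hair}
The cell $Z^+$ satisfies
\begin{gather}
\ell_1^+\approx\ell_1,\qquad h_1-h_1^+\approx c,\qquad s_1-s_1^+\gtrsim c+\iota,\label{eq:hair1}\\
c^+\approx\ell_2^+-\ell_2,\qquad a_2\gtrsim\iota^++a_2^+.\label{eq:hair2}
\end{gather}
\end{lem}

\begin{proof}
By (C1) and Lemma~\ref{lem:clean}, $f^+\approx(f-h_2)+(f-h_1)$. Also $h_1^+\lesssim f-h_2$ and $f^+-h_1^+\lesssim f-h_1$, so both are approximate equalities. By (C2), $s_1^+\lesssim g-s_2$. These facts give \eqref{eq:hair1}. They also give $h_1^+\approx\delta_2-\ell_2$ and $s_1^+-h_1^+\lesssim a_2$. Substituting in \eqref{eq:id} for $Z^+$ proves \eqref{eq:hair2}.
\end{proof}

\subsection{A Chain of Stable Cells}\label{sec:chain}

For a \emph{rate} $0<\kappa\le1/\gamma$, define the potential
\[
\Psi_\kappa(Z)=(1+\kappa)f-g.
\]
A clean cell is \emph{$(\kappa,j)$-stable} if no clean subcell within $j$ instructions increases $\Psi_\kappa$ by more than $\eta$. Although the potential involves only edges, stability also controls each list separately.

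\begin{lem}\label{lem:proj}
If $Z$ is $(\kappa,j)$-stable and $Z'$ is a subcell within $j-D_*$ instructions, then
\[
s_\sigma-s'_\sigma\lesssim(1+\kappa)(h_\sigma-h'_\sigma)\qquad(\sigma=1,2).
\]
\end{lem}

\begin{proof}
Form a cell $Z''$ from the lists $S'_\sigma,S_{\bar\sigma}$ and all edges of $F$ incident with $V_\sigma(F')$. By (C1) and (C2),
\[
f''\gtrsim h'_\sigma+f-h_\sigma,\qquad g''\lesssim s'_\sigma+g-s_\sigma.
\]
Cleaning $Z''$ lowers its potential by at most $o(1)$. Stability therefore gives $\Psi_\kappa(Z'')\lesssim\Psi_\kappa(Z)$, and the claim follows.
\end{proof}

Let $\kappa_i=1/\gamma-i\gamma$, and let $I$ be the first index with $\kappa_I\le1/7$. Put
\[
R=\lceil(4+2/\gamma)/\eta\rceil,\quad D_I=3D_*+2,\quad D_{i-1}=RD_i+D_*,\quad D=D_*+D_I+R\sum_{i=0}^I D_i.
\]
Obtain $Z_{-1}$ by cleaning $(V_1,V_2,H)$. For $i=0,\dots,I$, start at $Z_{i-1}$ and repeatedly pass to a clean subcell within $D_i$ instructions that increases $\Psi_{\kappa_i}$ by more than $\eta$. The potential has range at most $4+2/\gamma$. After at most $R$ moves we therefore reach a $(\kappa_i,D_i)$-stable cell $Z_i$.

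These choices ensure that Lemma~\ref{lem:proj} applies from $Z_i$ to each of $Z_{i+1}$, $Z_i^+$ and $Z_i^{++}$. The algorithm examines the lists of all these cells.

Since $0\le g\le2$ and $\kappa_0=1/\gamma$, the passage from $Z_{-1}$ to $Z_0$ lowers $f$ by at most $2\gamma$. With \eqref{eq:witness} and Lemma~\ref{lem:fail}, this gives
\begin{equation}\label{eq:start}
f(Z_0)\ge\log_n|H|-O(\gamma),\qquad \ell_\sigma(Z_0)=O(\gamma),\qquad \iota(Z_0)\ge2\tau-O(\gamma).
\end{equation}
Lemma~\ref{lem:proj} on side~1 and \eqref{eq:hair1} give
\begin{equation}\label{eq:iota}
\iota(Z_i)\lesssim\kappa_i\,c(Z_i).
\end{equation}

Call a cell \emph{live} if $\ell_1,\ell_2<\tau$. The cell $Z_0$ is live. The cell $Z_I$ is not, since otherwise Lemma~\ref{lem:fail} and \eqref{eq:iota} would give $\tau\lesssim1/7$. Let $Z_{J+1}$ be the first cell after $Z_0$ that is not live, and put $\kappa=\kappa_J>1/7$. The construction of the chain is symmetric in the sides, so we may assume $\ell_1(Z_{J+1})\ge\tau$.

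\begin{lem}\label{lem:profile}
For a sufficiently large absolute constant $K_0$, put
\[
A_\sigma=\frac{a_\sigma(Z_0)+K_0\gamma}{\tau},\qquad C=\frac{c(Z_0)+K_0\gamma}{\tau}.
\]
There are $b\in[0,1]$, numbers $\xi,y\ge0$, and finitely supported measures $\mu_1,\mu_2$ on $[\kappa,\infty)$, of masses $1$ and $1-b$, such that
\begin{equation}\label{eq:profile}
A_1\ge\int x\,d\mu_1,\qquad A_2\ge\int x\,d\mu_2+y,\qquad
C\ge\int\frac{d\mu_1}{x}+\int\frac{d\mu_2}{x}+\frac{b+\xi}{\kappa}.
\end{equation}
Moreover, at least one of the following holds:
\[
\text{(a)}\ \ y\ge\kappa b-\xi;\qquad
\text{(b)}\ \ y\ge\max\{1,\kappa b-2\xi\};\qquad
\text{(c)}\ \ y\ge2.
\]
\end{lem}

\begin{proof}
\emph{One step.} For a cell parameter $P$, write $\Delta_iP=P(Z_{i-1})-P(Z_i)$. For $i\ge1$, the construction and Lemma~\ref{lem:proj} give
\[
\Delta_i g\ge(1+\kappa_i)\Delta_i f,\qquad
\Delta_i s_\sigma\lesssim(1+\kappa_i+\gamma)\Delta_i h_\sigma.
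\]
Substituting in the definitions of $a_\sigma$ and $\iota$, we obtain
\begin{align}
\Delta_i a_\sigma&\gtrsim\kappa_i\bigl(\ell_\sigma(Z_i)-\ell_\sigma(Z_{i-1})\bigr)-\gamma\Delta_i h_\sigma,\label{eq:stepa}\\
\Delta_i\iota&\lesssim\kappa_i\Delta_i c+\gamma(\Delta_i h_1+\Delta_i h_2).\label{eq:stepc}
\end{align}
The terms containing $\gamma$ sum to $O(\gamma)$, since $h_\sigma$ is nonincreasing and lies in $[0,1]$.

\emph{The measures.} Put $L_{\sigma,i}=\max_{0\le j\le i}\ell_\sigma(Z_j)\approx\ell_\sigma(Z_i)$ and $b=1-L_{2,J}/\tau$. For $1\le i\le J$, give $\mu_\sigma$ mass $(L_{\sigma,i}-L_{\sigma,i-1})/\tau$ at $\kappa_i$. Add mass at $\kappa$ to bring the totals to $1$ and $1-b$. By \eqref{eq:start}, the added masses are $1-L_{1,J}/\tau+O(\gamma)$ and $O(\gamma)$, respectively.

Sum \eqref{eq:stepa} for side~1 up to $i=J+1$, using $a_1(Z_{J+1})\ge-\eta$ and $\ell_1(Z_{J+1})\ge\tau$. This first shows
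\[
1\ge a_1(Z_0)\ge(\kappa-\gamma)(\tau-O(\gamma))-O(\gamma),
\]
so $\kappa=O(1)$. The same sum then gives the bound on $A_1$. Summing for side~2 up to $i=J$ gives the bound on $A_2$, with $y=(a_2(Z_J)+\gamma)/\tau$.

Put $\xi=\max\{0,\kappa c(Z_J)-\iota(Z_J)\}/\tau$. By \eqref{eq:iota} and \eqref{eq:stepc},
\[
c(Z_0)\ge\sum_{i=1}^J\frac{\iota(Z_{i-1})-\iota(Z_i)}{\kappa_i}+\frac{\iota(Z_J)+\tau\xi}{\kappa_J}-O(\gamma).
\]
Because the rates decrease, each $\iota(Z_i)$ has a nonnegative coefficient on the right. By Lemma~\ref{lem:fail}, we may replace it by the lower bound $2\tau-L_{1,i}-L_{2,i}$. This gives the bound on $C$.

\emph{The last live cell.} Write $Z=Z_J$, and let $Z'$ be $Z^+$ or $Z^{++}$. Then $\ell'_1\approx\ell_1$ by \eqref{eq:hair1}, and hence $a'_1\lesssim a_1$ by (C2). Lemma~\ref{lem:proj} on side~2, rewritten using \eqref{eq:id}, says that
\[
(\iota+a_1)-(\iota'+a'_1)\lesssim\kappa(c-c').
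\]
Thus $\iota'\gtrsim\kappa c'-\tau\xi$. Together with \eqref{eq:hair2}, this yields
\[
a_2\gtrsim\iota^+\gtrsim\kappa(\ell_2^+-\ell_2)-\tau\xi,\qquad
a_2\gtrsim\iota^++\iota^{++}\gtrsim\kappa(\ell_2^{++}-\ell_2)-2\tau\xi.
\]
If $\ell_2^+\ge\tau$, we have (a). Otherwise Lemma~\ref{lem:fail} gives $\iota^+\ge\tau$, so $y\ge1$. In that case, if $\ell_2^{++}\ge\tau$, we have (b). If not, Lemma~\ref{lem:fail} also gives $\iota^{++}\ge\tau$, and we have (c).
\end{proof}

\subsection{The Contradiction}

\begin{lem}\label{lem:num}
Let $M=\max\{A_1,A_2\}$. Then $C+M\ge2\sqrt2-1/160$. If $A_1+A_2<2$, then $C+M\ge3$.
\end{lem}

\begin{proof}
We begin with the first claim. Suppose (a) holds. If $\kappa\le2$, then \eqref{eq:profile} and $x/2+1/x\ge\sqrt2$ give
\[
C+\frac{A_1+A_2}{2}\ge2\sqrt2+\xi\Bigl(\frac1\kappa-\frac12\Bigr)\ge2\sqrt2.
\]
If $\kappa>2$, both $(1-1/\kappa)x+1/x$ and $x/\kappa+1/x$ increase on $[\kappa,\infty)$. Therefore
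\[
C+M\ge C+\Bigl(1-\frac1\kappa\Bigr)A_1+\frac{A_2}{\kappa}
\ge\Bigl(\kappa-1+\frac1\kappa\Bigr)+\Bigl(1+\frac1\kappa\Bigr)\ge3.
\]

Now suppose (b) or (c) holds. Then $\int x\,d\mu_2\le M-1$. We also have $\kappa\le M$ and, by Jensen's inequality, $\int d\mu_1/x\ge1/M$. If $M\ge2$, the inequality $1/x\ge1/M-x/(4M^2)$ gives
\[
C+M\ge M+\frac2M-\frac{M-1}{4M^2}\ge3-\frac1{16}.
\]
If $M<2$, then (b) holds and $\kappa<2$. Hence
\[
\frac{b+\xi}{\kappa}\ge\frac{b+\xi}{M}+\frac{(M-\kappa)b}{2M}
\ge\frac bM+\frac{Mb-y}{2M}
\ge\frac bM+\int\frac{x-M}{2M}\,d\mu_2,
\]
where the last step uses $y\le M-\int x\,d\mu_2$. Substitute this in \eqref{eq:profile}. Maximizing a quadratic in $1/x$ shows that $(x-M)(2-x)/x^2\le(2-M)^2/(8M)$. We obtain
\[
C\ge\frac2M-\int\frac{(x-M)(2-x)}{2Mx}\,d\mu_2
\ge\frac2M-\frac{(M-1)(2-M)^2}{16M^2}.
\]
On $[1,2]$, the function $(M-1)(2-M)^2/M^2$ is largest at $M=\sqrt5-1$, where it is below $1/10$. Since $M+2/M\ge2\sqrt2$, the first claim follows.

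For the second claim, assume $A_1+A_2<2$. If $\kappa\le1$, each of (b) and (c) implies (a). Then \eqref{eq:profile} and $x+1/x\ge2$ give
\[
C+A_1+A_2\ge4+\xi(1/\kappa-1)\ge4,
\]
so $C+M\ge4-(A_1+A_2)/2>3$.

If $\kappa>1$, then $A_1>1$ and $A_2<1$. Thus (a) holds, and $b-y\ge\int(x-1)\,d\mu_2$. It follows that
\[
C+A_1\ge2+\int\frac{d\mu_2}{x}+b+\frac{b-y}{\kappa}
\ge2+b+\int\Bigl(\frac1x+\frac{x-1}{\kappa}\Bigr)d\mu_2\ge3,
\]
because $x\ge\kappa>1$ on the support of $\mu_2$.
\end{proof}

We can now finish the proof of Proposition~\ref{prop:local}. At $Z_0$, equations \eqref{eq:delta}, \eqref{eq:id} and \eqref{eq:start} give, on both sides,
\[
1\ge s_{\bar\sigma}=c+\delta_\sigma-\ell_\sigma+\iota+a_\sigma\ge\tau(3+C+A_\sigma)-O(\gamma).
\]
In case (i), Lemma~\ref{lem:num} yields $1\ge5.822\cdot0.17178-O(\gamma)>1.0001-O(\gamma)$. This is false for small $\gamma$.

In case (ii), we also have at $Z_0$
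\[
\iota+a_1+a_2=g-f\le2/3+\eps+O(\gamma)=4\tau-3\eps+O(\gamma).
\]
By \eqref{eq:start}, this forces $A_1+A_2<2$ when $\gamma$ is small relative to $\eps$. Lemma~\ref{lem:num} then gives $1\ge6\tau-O(\gamma)=1+6\eps-O(\gamma)$, again a contradiction. \qed

\section{Proof of Lemma \ref{lem:acc}}\label{app:acc}

Bounded values of $n$ are handled by exhaustive search. Form the bipartite double cover, with a copy of each group and its capacity on each side. The promised set gives $2W$ edges there. Degree bucketing as in \eqref{eq:bucket} gives a subset $H$ of these edges and powers of two $d_1,d_2$ bounding its degrees, such that
\[
|H|\ge2W/\lambda^2,\qquad d_\sigma|V_\sigma(H)|\le2\lambda^2|H|.
\]
The algorithm tries all choices of $d_1,d_2$ and keeps the best result.

Repeat the local step until it fails. After each success, select the vertices of the good pair and delete the edges between them. Delete a group once at least $t\,u(\C)$ selections have been made from it, counted with multiplicity. Each round deletes an edge, so the process terminates. Each group receives at most $2t\,u(\C)$ selections.

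Let $E$ be the total number of edges collected. Since the pairs are good, at most $tE/d_\sigma$ selections are made on side $\sigma$. The deleted groups on that side therefore have total capacity at most $E/d_\sigma$. They contain at most $E/d_\sigma$ vertices of $V_\sigma(H)$, which meet at most $E$ edges of $H$. In all, at most $3E$ edges of $H$ have been removed.

If $E<|H|/6$ at termination, the remainder $H'$ has at least $|H|/2$ edges and is a witness. Under the second assumption of the lemma, we also have $2m\le2\lambda^2n^{2/3}|H'|\le n^{2/3+\eps}|H'|$. This contradicts Proposition~\ref{prop:local}.

Hence $E\ge|H|/6$. Merging the two sides gives a $4t$-bounded set that induces at least $E/2\ge W/(6\lambda^2)$ edges. \qed

\section{Proof of Theorem \ref{thm:vertex}}\label{app:vertex}

Put $k_0=k-\sum_{i=1}^r k_i$. Call a set $X$ \emph{$t$-extendable} if
\[
\sum_{i=1}^r\max\{0,|X\cap\C_i|-tk_i\}\le tk_0.
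\]
Such a set can be padded to meet the size and quota conditions of the theorem, without losing weight. Every subset of a feasible solution is $1$-extendable. The union of a $t$-extendable set and a $t'$-extendable set is $(t+t')$-extendable. If $k_0=0$, ignore groups with $k_i=0$ until the final padding. Every remaining singleton is then $1$-extendable. Let $S^*$ be optimal and put $t_0=\lceil(2n)^{0.17179}\rceil$.

\emph{One round.} Consider any subgraph in which $S^*$ induces weight $W>0$. Edges of $S^*$ lighter than $n^{-2}$ times its heaviest edge contribute at most $W/2$. Hence one dyadic weight class contributes $\Omega(W/\log n)$. Try each nonempty weight class as an unweighted graph.

Duplicate every vertex, joining all copies of adjacent vertices. Give the original groups capacities $k_i$, put all duplicates in one group of capacity $k_0$, and remove groups of capacity zero. The set $S^*$ lifts to a $1$-bounded set. Apply Lemma~\ref{lem:acc} and identify the duplicates again, losing at most a factor four in the edge count. The best result is a $4t_0$-extendable set of weight $\Omega(W/\log^3n)$.

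\emph{Iteration.} Delete the covered edges and repeat. Each round reduces the remaining deficit from $W$ by a fraction $\Omega(1/\log^3n)$. After $O(\log^4n)$ rounds, the union has weight at least $(1-n^{-2})W$ and is $O(t_0\log^4n)$-extendable.

\emph{The remaining weight.} Order the edges as $e_1,e_2,\dots$ by nonincreasing weight, and guess the first edge $e_j$ not induced by $S^*$. If there is none, the set of all endpoints is $1$-extendable and suffices. Otherwise the endpoints of $e_1,\dots,e_j$ form a $3$-extendable set. Take them, and run the iteration on the later edges.

Among those edges $S^*$ has weight $W\le n^2w(e_j)$. The loss $n^{-2}W$ is therefore covered by the additional edge $e_j$. For the correct guess, the result has weight at least $\OPT$ and is $t$-extendable for a fixed $t=O(t_0\log^4n)=O(n^{0.1718})$. Pad the heaviest $t$-extendable candidate and return it. \qed

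\section{Proof of Theorem \ref{thm:edge}}\label{app:edge}

Let $S^*$ be optimal, with density $\rho>0$; the case $\rho=0$ is trivial. Guess $k=|S^*|$. Since the graph is simple, $\rho\le k/2$. Assume $\eps<1/100$ and put $t=\lceil n^{1/6+2\eps}\rceil$.

Repeatedly remove a vertex of degree below $k/t$, and let $Q$ be the remaining set, possibly empty. At most $nk/t$ edges are not induced by $Q$, and
\begin{equation}\label{eq:core}
|Q|\le2t\,e(Q)/k\le t\,e(Q)/\rho.
\end{equation}
Include $Q$ in the solution.

For each color, consider its edges that are not yet covered. Give the vertex set a single group of capacity $k$. If the remaining demand exceeds $kt$, then $S^*$ induces $W>kt$ of these edges. Their total number is at most
\[
nk/t\le nW/t^2\le n^{2/3}W.
\]
Lemma~\ref{lem:acc} thus meets a $1/(6\lambda^2)$ fraction of the remaining demand with at most $4tk$ vertices. After $O(\log^3n)$ rounds, the remaining demand is at most $kt$. Meet it with arbitrary edges of that color. Over all colors, this uses $O(\pi tk\log^3n)$ vertices. Meeting the vertex quotas takes at most $\sum_i k_i\le k$ more.

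Finally, the algorithm of Andersen and Chellapilla \cite{ac} finds a set $B$ with $|B|\ge k$ whose density is at least one third of the maximum over all sets of size at least $k$. Thus $|B|\le3e(B)/\rho$. Add $B$, and call the resulting feasible set $S$. By \eqref{eq:core},
\[
|S|\le|Q|+O(\pi t\log^3n)\,|B|\le O(\pi t\log^3n)\,\frac{e(S)}{\rho}.
\]
Returning the best feasible set over all $k$ gives ratio $O(\pi n^{1/6+3\eps})$. Rescaling $\eps$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

Put $p=n^{\alpha-1}$ and $W=\lceil k^{1+\alpha-\zeta}/2\rceil$. In the dense case of Hypothesis~\ref{hyp}, some $k$ vertices induce at least $W$ edges. In the random case, Chernoff's bound and a union bound show that, with high probability, every set of $s$ vertices induces at most $6(ps^2+s\ln n)$ edges. Inducing $W$ edges then requires
\begin{equation}\label{eq:random}
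s=\Omega\bigl(\min\{\sqrt{W/p},\ W/\log n\}\bigr).
\end{equation}

For (i), take $\alpha=\sqrt2-1$ and $k=\lfloor n^\alpha\rfloor$. Since $\alpha^2=(1-\alpha)^2/2=3-2\sqrt2$, equation \eqref{eq:random} gives $s/k=\Omega(n^{3-2\sqrt2-\zeta})$. For $\zeta<\eps$, the proposed algorithm would distinguish the two cases.

For (ii), take $\alpha=1/3$ and $k=\lfloor\sqrt n\rfloor$. Color the input graph red and add a disjoint blue clique on $k$ vertices. Demand $W$ red edges and one blue edge.

In the dense case, the dense subgraph together with the blue clique is feasible and has density $\Omega(\sqrt n)$. In the random case, \eqref{eq:random} shows that every feasible set has $\Omega(n^{2/3-\zeta/2}/\log n)$ vertices. Its blue edges number at most $n$, and its red edges contribute $O(pn+\log n)=O(n^{1/3})$ to the density. Its density is therefore $O(n^{1/3+\zeta/2}\log n)$.

The two optima differ by a factor $\Omega(n^{1/6-\zeta/2}/\log n)$, and the new graph has at most $2n$ vertices. For $\zeta<\eps$, an $O(n^{1/6-\eps})$-approximation would distinguish them. \qed

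\end{document}
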